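\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf Randomized Block Iterative Regularization with Infinitely Many Blocks:
When Is the Right Solution Selected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional ill-posed problems are usually discretizations of infinite-dimensional ones. We therefore ask whether the randomized block iterative regularized gradient scheme (RB-IRG) of Kaushik and Yousefian still solves its bilevel problem when there are infinitely many blocks. It need not. With their parameters, on a least squares problem whose operator is an orthogonal projection, it can converge almost surely to the wrong minimizer. We determine exactly which solutions are safe. Let block $i$ be sampled with probability $p_i$, with stepsize $k^{-a}$ and regularization parameter $k^{-b}$, where $0<b<a$ and $a+b<1$. Started at zero, RB-IRG converges to $u$ on every problem with solution $u$ if and only if $\sum_{p_i\le\lambda}\|u^{(i)}\|^2=o(\lambda^{2b/(1-a+b)})$. For least squares the exponent is $b/(1-a)$. Under this condition the last iterate has inner level error $o(k^{-b})$ almost surely. Finally, we show that some block method can solve all problems with solutions in a given Banach sequence space if and only if that space is compactly embedded in $\ell^2$. In that case RB-IRG can.
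\end{abstract}

\section{Introduction}

We study the bilevel problem
\begin{equation}\label{P}\tag{$P$}
\text{minimize } g(x)\quad\text{s.t.}\quad x\in X^*\triangleq\argmin\{f(x):x\in X\}
\end{equation}
on the Hilbert direct sum $H$ of $d$ blocks $\mathbb R^{n_1},\mathbb R^{n_2},\dots$, where $d=\infty$ is allowed. Our standing hypotheses are as follows.

\begin{assumption}\label{as:problem}
(a) $X=\{x\in H:x^{(i)}\in X_i\text{ for all }i\}$, with every $X_i$ closed and convex.
(b) $f$ and $g$ are finite, convex and continuous on an open convex set containing $X$, and $g$ is $\mu$-strongly convex.
(c) There is $C$ such that $\|s\|\le C(1+\|x\|)$ for all $x\in X$ and $s\in\partial f(x)\cup\partial g(x)$.
(d) $X^*\ne\emptyset$.
\end{assumption}

Problem \eqref{P} then has a unique solution $x^*$. For finite $d$, Kaushik and Yousefian \cite{KY18} proposed RB-IRG. At iteration $k$ it draws block $i$ with probability $p_i$ and takes a projected subgradient step for $f+\eta_kg$ in that block, with stepsize $\gamma_k$. They proved almost sure convergence to $x^*$ by showing that the error function
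\begin{equation}\label{eq:L}
\cL(x,y)\triangleq\sum_i p_i^{-1}\|x^{(i)}-y^{(i)}\|^2
\end{equation}
contracts, up to error terms, by the factor $1-\mu\gamma_k\eta_kp_{\min}$, where $p_{\min}=\min_ip_i\le1/d$.

The iteration can be run unchanged when $d=\infty$, since $k$ steps touch at most $k$ blocks. No resolution has to be fixed in advance. However, the contraction disappears and $\cL(x_0,x^*)$ may be infinite. Our question is whether the scheme still selects $x^*$.

\subsection{Motivating examples}
Both applications in \cite{KY18} make sense for $d=\infty$.

\noindent(i) {\bf Constrained optimization}: Finitely many consistent constraints $h_j(x)\le0$, with $h_j$ convex and continuous, are encoded by $f=\sum_j\max\{0,h_j\}$. We show that RB-IRG finds $x^*$ under Slater's condition. Without that condition, it can converge to a feasible point that is not optimal.

\noindent(ii) {\bf Minimum norm least squares}: Here $X=H$, $f(x)=\|Ax-y\|^2$ with $A$ bounded, and $g(x)=\frac12\|x\|^2$. Take $H=\ell^2$ with scalar blocks, and let $f$ be the squared distance to the line through
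\begin{equation}\label{eq:example}
u=\left(1,\tfrac12,\tfrac13,\dots\right)\quad\text{and}\quad z=\left(\tfrac{\pi^2}{6},0,0,\dots\right).
\end{equation}
The minimum norm solution is $u$. Start at $0$, let $p_i=1/(i(i+1))$, and use the parameters of \cite{KY18}, namely $\gamma_k=\gamma_0(k+1)^{-0.5-0.1\delta}$ and $\eta_k=\eta_0(k+1)^{-0.5+\delta}$. We will see that the iterates converge almost surely to $u$ if $5/19<\delta<1/2$, and to $z$ if $0<\delta<5/19$.

\subsection{Existing methods}
Iterative regularization for \eqref{P} with full gradients is analyzed in \cite{Solodov}. The block scheme of \cite{KY18} was extended to variational inequality constraints in \cite{KY21}, where the error bounds are proportional to $1/p_{\min}$. Jin and Liu \cite{JinLiu} study linear ill-posed problems with finitely many Hilbert space blocks. For general operators they obtain weak convergence to some solution. Stochastic gradient descent with decaying Tikhonov regularization finds the minimum norm solution when the gradient estimates are unbiased and satisfy a second moment bound \cite{KWD}. This does not cover infinitely many blocks. A block subgradient is biased, and dividing it by $p_i$ can make its second moment infinite.

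Infinitely many random subspaces are treated by Griebel and Oswald \cite{GO15,GO17} for coercive quadratic problems, whose minimizer is unique. Peixoto et al.\ \cite{PCCS} use random directions in Hilbert space. They bound expected objective values in terms of a weighted norm similar to \eqref{eq:L}. Neither line of work concerns selection among minimizers. Table~\ref{table} summarizes the comparison.

It is classical that least squares solutions over growing subspaces can miss the minimum norm solution \cite{Seidman,Du,Kindermann}. Our counterexamples use a projection with a one-dimensional kernel, as Du's does \cite{Du}. Spectral tail conditions are known to characterize the \emph{rates} of Tikhonov regularization \cite{Neubauer}. Here a tail condition, taken with respect to the sampling law, decides which point is the \emph{limit}. We know of no earlier necessary and sufficient condition for selection with infinitely many random blocks.

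\begin{table}[t]
\caption{Randomized block and subspace schemes}\label{table}
\centering\small
\begin{tabular}{c|c|c|l}
\hline
Ref. & Blocks or directions & Inner problem & Guarantee\\ \hline
\cite{KY18} & finitely many & nonsmooth convex & selection; mean rate for averages\\
\cite{KY21} & finitely many & monotone inequality & selection; mean rates with factor $1/p_{\min}$\\
\cite{JinLiu} & finitely many & least squares & weak convergence to some solution\\
\cite{GO15,GO17} & infinitely many & coercive quadratic & mean square rates; single level\\
\cite{PCCS} & infinitely many & differentiable convex & mean objective value; single level\\
{\bf This work} & finitely or infinitely many & nonsmooth convex & exact selection condition; a.s.\ last iterate rate\\ \hline
\end{tabular}
\end{table}

\subsection{Main contributions}
(I) For each problem, we give a deterministic condition that is necessary and sufficient for RB-IRG to converge to $x^*$ with inner level error $o(\eta_k)$ (Theorem~\ref{th:criterion}). The main tool is a concentration bound that depends neither on $d$ nor on the $p_i$ (Lemma~\ref{lem:window}).
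(II) We find exactly the set of solutions that RB-IRG always selects, and show that it can converge to a wrong solution outside this set (Theorem~\ref{th:threshold}).
(III) We obtain dimension-free rates. For slowly decaying solutions, their exponent is arbitrarily close to the best possible (Corollary~\ref{cor:rate}).
(IV) We show that if any block method succeeds on a Banach sequence space of solutions, then so does RB-IRG (Theorem~\ref{th:universal}).

Section~\ref{sec:alg} recalls the scheme and collects preliminaries. Section~\ref{sec:conv} proves (I), Section~\ref{sec:rate} proves (II) and (III), and Section~\ref{sec:app} treats least squares and proves (IV). Section~\ref{sec:end} concludes.

\noindent{\bf Notation:} $x^{(i)}$ is block $i$ of $x$, and $\Pi_n$ sets all blocks after the $n$th to zero. A vector is finitely supported if it has finitely many nonzero blocks. $\mathcal P_S$ is the projection onto $S$, and $f^*=\min_Xf$. We write $\cF_k=\sigma(i_0,\dots,i_{k-1})$, and a.s.\ means almost surely. $K$ is a deterministic constant that may change from line to line. After translating the variable and adding constants to $f$ and $g$, we assume throughout that
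\[
x_0=0\in X,\qquad f^*=0,\qquad \min_Xg=0.
\]

\section{Algorithm outline}\label{sec:alg}

\subsection{The RB-IRG scheme}
Let $F_k\triangleq f+\eta_kg$. Given $s_k\in\partial f(x_k)+\eta_k\partial g(x_k)$, the update of \cite{KY18} is
\begin{equation}\tag{RB-IRG}
x_{k+1}^{(i)}=\begin{cases}\mathcal P_{X_i}\big(x_k^{(i)}-\gamma_ks_k^{(i)}\big)&\text{if }i=i_k,\\ x_k^{(i)}&\text{if }i\ne i_k.\end{cases}
\end{equation}
Fix $r<1$. For any sequence $\{c_k\}$, write $\bar c_N\triangleq\sum_{k\le N}\gamma_k^rc_k/\sum_{k\le N}\gamma_k^r$. The output in \cite{KY18} is $\bar x_N$. We study both $x_N$ and $\bar x_N$.

\begin{assumption}[Sampling]\label{as:sampling}
The $i_k$ are i.i.d.\ with $\mathsf{Prob}(i_k=i)=p_i>0$ for every block $i$, and $s_k$ is $\cF_k$-measurable.
\end{assumption}

\begin{assumption}[Parameters]\label{as:steps}
There are $0<b<a$ with $\kappa\triangleq1-a-b>0$ such that $\gamma_k=\gamma_0(k+1)^{-a}>0$, the sequence $\eta_k>0$ is nonincreasing, and $(k+1)^b\eta_k$ is nondecreasing.
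\end{assumption}

This allows $\eta_k=\eta_0(k+1)^{-b}$, slower decay, and constant $\eta_k$. We do not require $\sum_k\gamma_k^2<\infty$. Assumptions \ref{as:problem}--\ref{as:steps} are in force from now on.

\subsection{Preliminaries}
Put $\Gamma_N\triangleq\sum_{k<N}\gamma_k\eta_k$ and $B_N\triangleq\sum_{k<N}\gamma_k^2$.

\begin{lemma}[Parameter sequences]\label{lem:seq}
(a) For $1\le n\le N$,
\[
N\gamma_{N-1}\eta_{N-1}\le\Gamma_N\le\kappa^{-1}N\gamma_{N-1}\eta_{N-1},\qquad \Gamma_n\le\kappa^{-1}(n/N)^\kappa\,\Gamma_N,\qquad\Gamma_{2N}\le2\Gamma_N .
\]
(b) $\gamma_k/\eta_k$ is nonincreasing and $O(k^{b-a})$. Also $B_N/\Gamma_N=O(N^{-\epsilon_0})$ for some $\epsilon_0>0$.

\noindent(c) If $c_k\ge0$, then $\limsup\bar c_k/\eta_k\le K\limsup c_k/\eta_k$, with $K$ depending only on $a,b,r$.
\end{lemma}

\begin{proof}
For $k\le N$ we have $\eta_N\le\eta_k\le(\frac{N+1}{k+1})^b\eta_N$. Together with $\sum_{k<N}(k+1)^{\kappa-1}\le N^\kappa/\kappa$ and the monotonicity of $\gamma_k\eta_k$, this gives (a). The first claim of (b) follows from Assumption~\ref{as:steps}. For the second, take $0<\epsilon_0<\min\{a-b,\kappa\}$. Then $B_N\le KN^{\kappa-\epsilon_0}$, while $\Gamma_N\ge\kappa\Gamma_1N^\kappa$. Finally, $ar+b<1$ gives $\sum_{k\le N}\gamma_k^r\eta_k\le K\eta_N\sum_{k\le N}\gamma_k^r$, and the right side tends to infinity. This proves (c).
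\end{proof}

Let $x^*_{\eta_k}$ minimize $F_k$ over $X$, let $F_k^*$ be the minimum value, and put $\Delta_k\triangleq F_k(x_k)-F_k^*$. The next lemma is standard.

\begin{lemma}[Tikhonov trajectory]\label{lem:path}
(a) $F_k(x)-F_k^*\ge\frac{\mu\eta_k}2\|x-x^*_{\eta_k}\|^2$ for $x\in X$.

\noindent(b) $\{x^*_{\eta_k}\}$ is bounded, $0\le F_k^*\le\eta_kg(x^*)$, and $F_j^*-F_k^*\le(\eta_j-\eta_k)g(x^*)$ for $j\le k$.

\noindent(c) If $\eta_k\to0$, then $x^*_{\eta_k}\to x^*$ and, uniformly in $x\in X$,
\begin{equation}\label{eq:gap}
F_k(x)-F_k^*=f(x)+\eta_k\big(g(x)-g(x^*)\big)+o(\eta_k).
\end{equation}
\end{lemma}

\begin{proof}
Part (a) is strong convexity. From $F_k^*\le F_k(x^*)=\eta_kg(x^*)$ we get $g(x^*_{\eta_k})\le g(x^*)$ and $f(x^*_{\eta_k})\le\eta_kg(x^*)$. The first of these bounds and $F_j^*\le F_j(x^*_{\eta_k})$ give (b). If $\eta_k\to0$, the two bounds and weak lower semicontinuity show that $x^*$ is the only weak cluster point of $\{x^*_{\eta_k}\}$. Hence $\liminf F_k^*/\eta_k\ge\liminf g(x^*_{\eta_k})\ge g(x^*)$, which proves \eqref{eq:gap}. Now (a) with $x=x^*$ gives $x^*_{\eta_k}\to x^*$.
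\end{proof}

\begin{lemma}[Burkholder and Gundy \cite{BG}]\label{lem:BG}
There is a universal $K$ such that, if $\chi_k$ is square integrable and $\cF_{k+1}$-measurable with $\E[\chi_k|\cF_k]=0$, then
\[
\E\Big[\max_{n\le N}\Big|\sum_{k<n}\chi_k\Big|\Big]\le K\,\E\Big[\Big(\sum_{k<N}\E[\chi_k^2|\cF_k]\Big)^{1/2}\Big].
\]
\end{lemma}

Since $\cL(0,x^*)$ may be infinite, we compare the iterates with a point that depends on the horizon.

\begin{definition}\label{def:alpha}
For $z\in X$, let
\[
\cA_N(z)\triangleq\cL(0,z)+2\sum_{k<N}\gamma_k\big(F_k(z)-F_k^*\big),\qquad
\alpha\triangleq\limsup_{N\to\infty}\frac{\inf_{z\in X}\cA_N(z)}{\Gamma_N}.
\]
\end{definition}

If $\eta_k\to0$, then \eqref{eq:gap} and $\sum_{k<N}\gamma_k\le\Gamma_N/\eta_N$ give, uniformly in $z\in X$,
\begin{equation}\label{eq:Abound}
\frac{\cA_N(z)}{\Gamma_N}\le\frac{\cL(0,z)}{\Gamma_N}+\frac{2f(z)}{\eta_N}+2\big(g(z)-g(x^*)\big)+o(1).
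\end{equation}

\section{Convergence analysis}\label{sec:conv}

We first bound $\Delta_k$ on average. We then show that $F_k(x_k)$ is almost nonincreasing, which transfers the bound to every iterate.

\begin{lemma}[Averaged error bound]\label{lem:avg}
Let $\alpha<\infty$ and $D_N\triangleq\sum_{k<N}\gamma_k\Delta_k$. Then $\E[D_N]\le K\Gamma_N$, and a.s.
\[
\limsup_{N\to\infty} D_N/\Gamma_N\le\alpha,\qquad\limsup_{N\to\infty}\cL(0,x_N)/\Gamma_N\le8\alpha .
\]
\end{lemma}

\begin{proof}
Let $z\in X$ satisfy $\cL(0,z)<\infty$. Since $x_k$ is finitely supported, $\cL(x_k,z)<\infty$. Define
\[
\xi_k=\gamma_k^2p_{i_k}^{-1}\|s_k^{(i_k)}\|^2,\qquad
\chi_k=\gamma_k\langle s_k,x_k-z\rangle-\gamma_kp_{i_k}^{-1}\langle s_k^{(i_k)},x_k^{(i_k)}-z^{(i_k)}\rangle .
\]
Nonexpansiveness of $\mathcal P_{X_{i_k}}$ and $\langle s_k,x_k-z\rangle\ge F_k(x_k)-F_k(z)$ give
\begin{equation}\label{eq:onestep}
\cL(x_{k+1},z)+2\gamma_k\Delta_k\le\cL(x_k,z)+2\gamma_k\big(F_k(z)-F_k^*\big)+\xi_k+2\chi_k .
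\end{equation}
Averaging over $i_k$, and using the Cauchy--Schwarz inequality in each block, we find
\begin{equation}\label{eq:moments}
\E[\xi_k|\cF_k]=\gamma_k^2\|s_k\|^2,\qquad\E[\chi_k|\cF_k]=0,\qquad\E[\chi_k^2|\cF_k]\le\gamma_k^2\|s_k\|^2\cL(x_k,z).
\end{equation}
By Assumption~\ref{as:problem}(c), $x_k$, $s_k$ and $\Delta_k$ are bounded random variables for each fixed $k$. By induction, $\cL(x_k,z)$ and $\chi_k^2$ are therefore integrable.

Choose $z_N\in X$ with $\cA_N(z_N)\le\inf_X\cA_N+1$. For $z=z_N$, put $Q_N=\sum_{k<N}\xi_k$, $M_n=\sum_{k<n}\chi_k$ and $M_N^*=\max_{n\le N}|M_n|$. Summing \eqref{eq:onestep} gives
\begin{equation}\label{eq:summed}
\cL(x_n,z_N)+2D_n\le\cA_N(z_N)+Q_N+2M_n\qquad(n\le N).
\end{equation}
Lemma~\ref{lem:path} and Assumption~\ref{as:problem}(c) imply $\|s_k\|^2\le K(1+\Delta_k/\eta_k)$. Hence
\begin{equation}\label{eq:Q}
\E[Q_N]\le KB_N+K\sum_{k<N}\frac{\gamma_k}{\eta_k}\,\gamma_k\E[\Delta_k].
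\end{equation}
As $\gamma_k/\eta_k\to0$, the last term is at most a constant plus $\E[D_N]$. Taking expectations in \eqref{eq:summed} with $n=N$ thus yields $\E[D_N]\le K\Gamma_N$ for all $N$. Since $\gamma_k/\eta_k$ is nonincreasing, summation by parts now lets us replace $\gamma_k\E[\Delta_k]$ by $K\gamma_k\eta_k$ in \eqref{eq:Q}. So $\E[Q_N]\le KB_N$.

By Lemma~\ref{lem:BG}, \eqref{eq:moments}, the Cauchy--Schwarz inequality and \eqref{eq:summed},
\[
(\E[M_N^*])^2\le K\,\E[Q_N]\;\E\Big[\max_{n\le N}\cL(x_n,z_N)\Big]\le KB_N\big(\Gamma_N+\E[M_N^*]\big).
\]
It follows that $\E[Q_N+2M_N^*]/\Gamma_N\le K\sqrt{B_N/\Gamma_N}$. By Lemma~\ref{lem:seq}(b), this is summable over powers of two. Hence, a.s., the right side of \eqref{eq:summed} is at most $(\alpha+o(1))\Gamma_N$ for all $n\le N$, as $N\to\infty$ through powers of two. For $N/2\le n\le N$ we have $\Gamma_N\le2\Gamma_n$ and $\cL(0,x_n)\le2\cL(x_n,z_N)+2\cA_N(z_N)$. Both a.s.\ claims follow.
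\end{proof}

Next we compare with an earlier iterate, as in \cite{ShamirZhang}. The increments of $\cL$ are unbounded, because the weights $1/p_i$ are. On a window of $m$ steps we therefore cap the weights at $m$. This creates a bias, which the capped error function itself controls.

\begin{lemma}[Window inequality]\label{lem:window}
Let $j\ge0$, $m\ge1$, $G>0$, $R\ge1$ and $W=\{j,\dots,j+m-1\}$. The event
\[
\|s_k\|\le G\ \text{ and }\ \langle s_k,x_k-x_j\rangle\ge0\ \text{ for all }k\in W,\qquad
\sum_{k\in W}\gamma_k\langle s_k,x_k-x_j\rangle>\tfrac12R^2m\gamma_j^2G^2
\]
has probability at most $e^{2-R/3}$.
\end{lemma}

\begin{proof}
Put $\hat s_k=\gamma_ks_k/(\gamma_jG)$, $\hat x_k=(x_k-x_j)/(\gamma_jG)$, and
\[
w_i=\min\{p_i^{-1},m\},\qquad V_k=\sum_iw_i\|\hat x_k^{(i)}\|^2,\qquad U_k=V_k+2\sum_{l=j}^{k-1}\langle\hat s_l,\hat x_l\rangle .
\]
Then $U_j=0$. Since $x_j\in X$, nonexpansiveness gives
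\[
U_{k+1}-U_k\le2\langle\hat s_k,\hat x_k\rangle+\zeta_k,\qquad
\zeta_k\triangleq w_{i_k}\big(\|\hat s_k^{(i_k)}\|^2-2\langle\hat s_k^{(i_k)},\hat x_k^{(i_k)}\rangle\big).
\]
Let $\tau$ be the first $k\ge j$ at which $k=j+m$, or $\|s_k\|>G$, or $\langle\hat s_k,\hat x_k\rangle<0$, or $U_k>R^2m$. This is a stopping time. For $j\le k<\tau$ we have $\|\hat s_k\|\le1$ and $V_k\le U_k\le R^2m$.

The factor $1-p_iw_i$ lies in $[0,1]$ and vanishes unless $w_i=m$. So, for $j\le k<\tau$,
\[
2\langle\hat s_k,\hat x_k\rangle+\E[\zeta_k|\cF_k]
=\sum_ip_iw_i\|\hat s_k^{(i)}\|^2+2\sum_i(1-p_iw_i)\langle\hat s_k^{(i)},\hat x_k^{(i)}\rangle
\le1+2\sqrt{V_k/m}\le3R .
\]
Moreover,
\[
|\zeta_k|\le\sqrt{w_{i_k}}\,\|\hat s_k^{(i_k)}\|\big(\sqrt m+2\sqrt{V_k}\big)\le3R\sqrt{mw_{i_k}}\,\|\hat s_k^{(i_k)}\|.
\]
Thus $|\zeta_k|\le3Rm$ and $\E[\zeta_k^2|\cF_k]\le9R^2m$. Let $t=1/(3Rm)$. Using $e^c\le1+c+c^2$ for $|c|\le1$, we obtain
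\[
\E\big[e^{t(U_{k+1}-U_k)}\,\big|\,\cF_k\big]\le\exp(3Rt+9R^2mt^2)=e^{2/m}\qquad\text{on }\{k<\tau\}.
\]
Therefore $\E[e^{tU_\tau}]\le e^2$. On the event in the statement, $U_\tau>R^2m$. Markov's inequality completes the proof.
\end{proof}

We chain this bound over windows of halving length, in the spirit of \cite{JNN}.

\begin{lemma}[Almost monotonicity]\label{lem:monotone}
Fix $G>0$ and put $\Phi_k\triangleq F_k(x_k)$. Almost surely, the following holds for all large $j$. If $j\le n\le2j$ and $\|s_l\|\le G$ for $j\le l\le n$, then $\Phi_n\le\Phi_j+KG^2\gamma_j\log^3j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:window} with $R=9\log j$ to every $j\ge2$ and $m\le j+1$. The probabilities sum to at most $\sum_je^2(j+1)j^{-3}<\infty$. So a.s.\ none of these events occurs for large $j$.

Take such a $j$, and $n$ as in the statement. Let $j_0$ minimize $\Phi$ on $[j,n]$. Suppose that $j_\nu<n$ minimizes $\Phi$ on $[j_\nu,n]$, a window with $m\ge2$ indices. Let $j_{\nu+1}$ minimize $\Phi$ on the last $\lfloor m/2\rfloor$ of these indices. Because $g\ge0$ and $\eta_l$ is nonincreasing,
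\[
\langle s_l,x_l-x_{j_\nu}\rangle\ge\Phi_l-F_l(x_{j_\nu})\ge\Phi_l-\Phi_{j_\nu}\ge0\qquad(j_\nu\le l\le n).
\]
The event of Lemma~\ref{lem:window} does not occur on this window, so
\[
\lfloor m/2\rfloor\,\gamma_n\,(\Phi_{j_{\nu+1}}-\Phi_{j_\nu})\le\tfrac12\big(9\log(2j)\big)^2m\gamma_j^2G^2 .
\]
Since $\lfloor m/2\rfloor\ge m/3$ and $\gamma_n\ge\gamma_j/2$, each step raises $\Phi$ by at most $KG^2\gamma_j\log^2j$. We reach $j_\nu=n$ within $\log_2(j+1)$ steps, and $\Phi_{j_0}\le\Phi_j$.
\end{proof}

\begin{proposition}[Last iterate bound]\label{prop:last}
Let $\alpha<\infty$ and $0<\epsilon\le\frac12$. Then a.s.
\[
\limsup_{k\to\infty}\frac{\Delta_k}{\eta_k}\le\beta\triangleq\frac{\alpha}{\kappa\epsilon}+2\epsilon\,g(x^*).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:path} there is a constant $\rho$ such that $\Delta_l\le(\beta+1)\eta_l$ implies $\|x_l\|\le\rho$. Choose $G$ such that $\|x_l\|\le\rho+1$ implies $\|s_l\|\le G$. Fix a sample path on which the conclusions of Lemmas~\ref{lem:avg} and~\ref{lem:monotone} hold, and let $k$ be large.

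The interval $[(1-\epsilon)k,k]$ contains at least $\epsilon k$ integers. By Lemmas~\ref{lem:avg} and~\ref{lem:seq}(a), one of them, say $j$, satisfies
\[
\Delta_j\le\frac{D_{k+1}}{\epsilon k\gamma_k}\le\Big(\frac\alpha{\kappa\epsilon}+o(1)\Big)\eta_k .
\]
In particular $\|x_j\|\le\rho$. Also $k\le2j$ and $\eta_j\le(1-\epsilon)^{-b}\eta_k\le(1+2\epsilon)\eta_k$.

Suppose that $j\le n\le k$ and $\|x_l\|\le\rho+1$ for $j\le l\le n$. Lemmas~\ref{lem:monotone}, \ref{lem:path}(b) and~\ref{lem:seq}(b) give
\begin{equation}\label{eq:induction}
\Delta_n\le\Delta_j+(\eta_j-\eta_k)g(x^*)+KG^2\gamma_j\log^3j\le(\beta+o(1))\eta_k ,
\end{equation}
where the $o(1)$ term does not depend on $n$. For large $k$ it follows that $\|x_n\|\le\rho$, and so $\|x_{n+1}\|\le\rho+\gamma_nG\le\rho+1$. By induction on $n$, \eqref{eq:induction} holds for $n=k$.
\end{proof}

\subsection{A necessary and sufficient condition}

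\begin{theorem}[Selection criterion]\label{th:criterion}
Let $\eta_k\to0$. The following are equivalent.
\begin{itemize}
\item[(i)] Almost surely, $x_k\to x^*$ in norm and $f(x_k)-f^*=o(\eta_k)$.
\item[(ii)] The same holds with positive probability.
\item[(iii)] There are $z_N\in X$ with $z_N\to x^*$, $f(z_N)-f^*=o(\eta_N)$ and $\cL(x_0,z_N)=o(\Gamma_N)$.
\end{itemize}
If they hold, then (i) also holds for $\{\bar x_k\}$.
\end{theorem}

\begin{proof}
Assume (iii). Then $\alpha=0$ by \eqref{eq:Abound}. Letting $\epsilon\to0$ along a sequence in Proposition~\ref{prop:last} gives $\Delta_k=o(\eta_k)$ a.s. Lemma~\ref{lem:path}(a,c) yields $x_k\to x^*$, and then \eqref{eq:gap} yields $f(x_k)=o(\eta_k)$. This is (i). The claim for $\bar x_k$ follows from $\sum_k\gamma_k^r=\infty$, convexity and Lemma~\ref{lem:seq}(c). Clearly (i) implies (ii).

Assume (ii). By Egorov's theorem there is an event $\Omega_*$ of positive probability on which $\|x_k-x^*\|+f(x_k)/\eta_k\to0$ uniformly. There is then a constant $G$ with $\|s_k\|\le G$ on $\Omega_*$ for all $k$. By \eqref{eq:gap} and Lemma~\ref{lem:seq}(a), there are also deterministic $\epsilon_n\to0$ such that $\Omega_*$ is contained in each of the events
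\[
\Omega_n\triangleq\Big\{\sum_{k=n}^{2n-1}\gamma_k\big(F_k(x_n)-F_k^*\big)\le\epsilon_n\Gamma_n\Big\}\in\cF_n .
\]
Let $\tau$ be the first $k\ge n$ with $k=2n$ or $\|s_k\|>G$. For $k\ge n$, relations \eqref{eq:onestep} and \eqref{eq:moments} remain valid with $z=x_n$. Sum \eqref{eq:onestep} over $n\le k<\tau$ and drop $\Delta_k\ge0$. Since $\tau=2n$ on $\Omega_*$,
\[
\E[1_{\Omega_*}\cL(x_{2n},x_n)]\le\E[1_{\Omega_n}\cL(x_\tau,x_n)]\le2\epsilon_n\Gamma_n+G^2B_{2n}=o(\Gamma_n).
\]
We also have $\E[\cL(x_1,x_0)]<\infty$, and $\Gamma_{2^l}\le\kappa^{-1}2^{-\kappa(m-l)}\Gamma_{2^m}$ for $l\le m$. Minkowski's inequality over $n=1,2,4,\dots,2^{m-1}$ therefore gives $\E[1_{\Omega_*}\cL(x_0,x_{2^m})]=o(\Gamma_{2^m})$.

For each $m$, choose $\omega_m\in\Omega_*$ at which $\cL(x_0,x_{2^m})$ is at most its conditional mean given $\Omega_*$. Put $z_N=x_{2^m}(\omega_m)$ for $2^m\le N<2^{m+1}$. Since $\eta_{2^m}\le2\eta_N$ and $\Gamma_{2^m}\le\Gamma_N$, these points satisfy (iii).
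\end{proof}

\begin{corollary}\label{cor:basic}
(a) Let $\eta_k\to0$. Theorem~\ref{th:criterion}(i) holds if $x^*$ lies in the closure of $\{z\in X^*:\cL(x_0,z)<\infty\}$. This is the case if $d<\infty$. It is also the case in example (i) if some $x'\in X$ has $h_j(x')<0$ for all $j$.

\noindent(b) If $\eta_k\equiv\eta$, then $x_k\to x^*_\eta$ a.s., with no condition on $x^*_\eta$.
\end{corollary}

\begin{proof}
(a) Take points of the given set that tend to $x^*$. As $\Gamma_N\to\infty$, repeating each of them often enough gives a sequence as in (iii). In example (i), the points $(1-t)x^*+tx'$ with $0<t\le1$ are strictly feasible. Note that $\Pi_nX\subseteq X$, because $0\in X$. So the image of each such point under $\Pi_n$ is feasible for large $n$.

(b) For $z=\Pi_nx_\eta^*$ we have $\cA_N(z)/\Gamma_N\to2(F_0(z)-F_0^*)/\eta$. Letting $n\to\infty$ shows that $\alpha=0$. Apply Proposition~\ref{prop:last} and Lemma~\ref{lem:path}(a).
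\end{proof}

\section{Exact threshold and rate of convergence}\label{sec:rate}

In this section $\eta_k=\eta_0(k+1)^{-b}$. For $u\in H$ and $1\le q\le2$, define
\[
T_u(\lambda)\triangleq\Big(\sum_{i:\,p_i\le\lambda}\|u^{(i)}\|^2\Big)^{1/2},\qquad
\theta\triangleq\frac{b}{q(1-a-b)+2b}\in\Big(0,\frac12\Big).
\]
We say that a problem has \emph{order $q$} if $f(x)-f^*=O(\|x-x^*\|^q)$ as $x\to x^*$ in $X$. By Assumption~\ref{as:problem}(c), every problem has order $1$, for which $2\theta=2b/(1-a+b)$. Least squares problems have order $2$, for which $2\theta=b/(1-a)$.

A \emph{line problem} of order $q$ has $X=H$, $g(x)=\frac12\|x\|^2$ and $f(x)=\|A(x-z)\|^q$, where $z\in H$ and $A$ is an orthogonal projection with one-dimensional kernel. It satisfies Assumption~\ref{as:problem}. For $q=1$ it is an instance of example (i), and for $q=2$ an instance of example (ii).

\begin{theorem}[Exact threshold]\label{th:threshold}
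Let $u\in H$ and $1\le q\le2$. Limits in $\lambda$ are taken as $\lambda\to0$.
\begin{itemize}
\item[(a)] If $T_u(\lambda)=o(\lambda^\theta)$, then on every problem of order $q$ with solution $u$, a.s.\ $x_k\to u$ and $f(x_k)-f^*=o(k^{-b})$. The same holds for $\bar x_k$.
\item[(b)] Otherwise, there is a line problem of order $q$ with solution $u$ on which, a.s., neither $x_k$ nor $\bar x_k$ converges weakly to $u$.
\item[(c)] Suppose that $T_u(\lambda)/\lambda^\theta\to\infty$, and let $z$ be any finitely supported vector with $\langle z-u,u\rangle=0$. Then $z\neq u$, and there is a line problem of order $q$ with solution $u$ on which $x_k\to z$ and $\bar x_k\to z$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda_N=N^{-\kappa-2b/q}$, and write $\asymp$ for equality up to bounded factors. Since $\Gamma_N\asymp N^\kappa$,
\begin{equation}\label{eq:scales}
\lambda_N^\theta=N^{-b/q}\asymp\eta_N^{1/q}\asymp\sqrt{\lambda_N\Gamma_N}.
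\end{equation}

(a) Obtain $z_N\in X$ from $u$ by setting to zero the blocks with $p_i\le\lambda_N$. Then $\|z_N-u\|=T_u(\lambda_N)=o(\eta_N^{1/q})$, so $f(z_N)=o(\eta_N)$. Write $T_u(\lambda)^2=\psi(\lambda)\lambda^{2\theta}$, where $\psi$ is bounded on $(0,\infty)$ and tends to $0$ at $0$. Grouping the blocks with $2^l\lambda_N<p_i\le2^{l+1}\lambda_N$, we get
\[
\cL(0,z_N)\le\sum_{l\ge0}\frac{T_u(2^{l+1}\lambda_N)^2}{2^l\lambda_N}
\le2\lambda_N^{2\theta-1}\sum_{l\ge0}2^{(2\theta-1)l}\,\psi(2^{l+1}\lambda_N).
\]
The last sum tends to zero by dominated convergence, and $\lambda_N^{2\theta-1}\asymp\Gamma_N$. So Theorem~\ref{th:criterion}(iii) holds.

(b), (c) In both cases $u$ is not finitely supported. Let $z$ be finitely supported with $\langle z-u,u\rangle=0$, and put $\sigma=\|z-u\|>0$. The choice $z=\|u\|^2\|\Pi_nu\|^{-2}\Pi_nu$ shows that $\sigma$ can be arbitrarily small. Let $A$ be the orthogonal projection onto $(u-z)^\perp$, and let $f(x)=\|A(x-z)\|^q$. Then $X^*$ is the line through $z$ and $u$, and $x^*=u$.

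We have $f(z)=0$, $\cL(0,z)<\infty$ and $2(g(z)-g(u))=\sigma^2$. So \eqref{eq:Abound} gives $\alpha\le\sigma^2$. Proposition~\ref{prop:last} with $\epsilon=\min\{\sigma,\frac12\}$ gives, a.s.,
\[
\limsup\Delta_k/\eta_k\le\beta_\sigma\triangleq\sigma^2/(\kappa\epsilon)+\epsilon\|u\|^2 .
\]
By Lemma~\ref{lem:path}, $\limsup\|x_k-u\|\le\sqrt{2\beta_\sigma}$ and
\[
f(x_k)\le\Delta_k+\eta_k\big(g(u)-g(x_k)\big)\le\Delta_k+\eta_k\|u\|\,\|x_k-u\|.
\]
Together with Lemma~\ref{lem:avg}, this shows that a.s.
\begin{equation}\label{eq:twobounds}
\limsup\frac{f(x_k)}{\eta_k}\le\beta_\sigma+\|u\|\sqrt{2\beta_\sigma},\qquad\limsup\frac{\cL(0,x_k)}{\Gamma_k}\le8\sigma^2 .
\end{equation}

Every $x\in H$ decomposes as
\begin{equation}\label{eq:decomp}
x=z+\varphi(x)(u-z)+A(x-z),\qquad\varphi(x)\triangleq\langle x-z,u-z\rangle/\sigma^2 .
\end{equation}
For small $\lambda$, the vector $z$ vanishes on the blocks with $p_i\le\lambda$. Restrict \eqref{eq:decomp} to these blocks and use $T_x(\lambda)^2\le\lambda\cL(0,x)$. This gives
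\[
|\varphi(x)|\,T_u(\lambda)\le\sqrt{\lambda\cL(0,x)}+f(x)^{1/q}.
\]
Take $x=x_k$ and $\lambda=\lambda_k$. By \eqref{eq:scales} and \eqref{eq:twobounds}, a.s.
\begin{equation}\label{eq:obstruction}
\limsup_{k\to\infty}\,|\varphi(x_k)|\,\frac{T_u(\lambda_k)}{\lambda_k^\theta}\le c(\sigma).
\end{equation}
Here $c(\sigma)$ is finite and deterministic, depends on $z$ only through $\sigma$, and tends to $0$ with $\sigma$.

In case (b), $\limsup T_u(\lambda_k)/\lambda_k^\theta>0$, because $T_u$ is monotone and $\lambda_{k+1}/\lambda_k\to1$. For small enough $\sigma$, \eqref{eq:obstruction} then forces $\liminf|\varphi(x_k)|\le\frac12$. Since $\varphi$ is weakly continuous and $\varphi(u)=1$, the iterates do not converge weakly to $u$. In case (c), \eqref{eq:obstruction} gives $\varphi(x_k)\to0$ for every $\sigma$. As $f(x_k)\to0$, \eqref{eq:decomp} shows that $x_k\to z$.

Finally, $f$ and $\cL(0,\cdot)$ are convex, and $\Gamma_k$ increases to infinity. With Lemma~\ref{lem:seq}(c), this shows that \eqref{eq:twobounds} holds for $\bar x_k$ up to a factor depending only on $a,b,r$. The same argument therefore applies to $\bar x_k$.
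\end{proof}

We next express the attainable rate through the decay of the solution.

\begin{corollary}[Dimension-free rates]\label{cor:rate}
Let $d=\infty$ and $\nu>0$. Consider the problems with $\|x^*-\Pi_nx^*\|=O(n^{-\nu})$.
\begin{itemize}
\item[(a)] Let $p_i$ be proportional to $1/(i\log^2(i+1))$, let $0<b<\min\{\nu,\frac12\}$, and let $a>b$ be close enough to $b$. On all these problems, a.s.\ $x_k\to x^*$ and $f(x_k)-f^*=o(k^{-b})$.
\item[(b)] On one of these problems, every $x$ with at most $k$ nonzero blocks has $f(x)-f^*\ge ck^{-\nu}$, with $c>0$. So for $\nu\le\frac12$ the exponents in (a) approach the best possible for methods that change one block per step.
\item[(c)] Let $\nu<\frac12$ and $a>\frac12$. Whatever the $p_i$, convergence to $x^*$ on all these problems requires $b<\nu/(2-2\nu)$, which is less than $\nu$.
\end{itemize}
\end{corollary}

\begin{proof}
Use $q=1$, so that $\theta=b/(1-a+b)$. In (a), $T_{x^*}(\lambda)=O(\lambda^{\nu'})$ for every $\nu'<\nu$, and $\theta\to b$ as $a\downarrow b$. Apply Theorem~\ref{th:threshold}(a). For (b), take $X=H$, $g=\frac12\|\cdot\|^2$ and $f(x)=\|x-u\|$ with $\|u^{(i)}\|=i^{-\nu-1/2}$. For (c), use the same $u$. At most $1/\lambda$ blocks have $p_i>\lambda$, so $T_u(\lambda)\ge c\lambda^\nu$ for small $\lambda$. Theorem~\ref{th:threshold}(b) forces $\theta<\nu$, that is, $b<\nu(1-a)/(1-\nu)$.
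\end{proof}

Part (c) explains why we allowed stepsizes that are not square summable.

\begin{remark}[Finite $d$]
\upshape Let $q=1$, and suppose that $T_{x^*}(\lambda)\le M\lambda^\theta$ for all $\lambda>0$. The points $z_N$ in the proof of Theorem~\ref{th:threshold}(a) then satisfy $\cA_N(z_N)\le K\Gamma_N$. The proof of Lemma~\ref{lem:avg} gives $\E[D_N]\le K\Gamma_N$. Now $f(x_k)\le\Delta_k+\eta_kg(x^*)$, and the weight of $x_k$ in $\bar x_N$ is at most $K\gamma_k/(N\gamma_N)$. Hence $\E[f(\bar x_N)]-f^*\le KN^{-b}$. All these constants depend only on $C,\mu,M,\|x^*\|,g(x^*),r$ and the parameter sequences. In particular they do not depend on $d$, whereas the bounds of \cite{KY21} carry the factor $1/p_{\min}\ge d$.
\end{remark}

\section{Application to minimum norm least squares}\label{sec:app}

We first verify example \eqref{eq:example}. There $\langle z,u\rangle=\pi^2/6=\|u\|^2$, so $f$ is the line problem of order $2$ built in the proof of Theorem~\ref{th:threshold}. We have $T_u(\lambda)\asymp\lambda^{1/4}$ and $\theta=(0.5-\delta)/(1-0.2\delta)$. If $\delta>5/19$, then $\theta<\frac14$ and part (a) gives convergence to $u$. If $\delta<5/19$, then $\theta>\frac14$ and part (c) gives convergence to $z$.

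One may hope that a different algorithm needs no condition on $x^*$. To examine this, let $d=\infty$ and consider the problems of example (ii) that have a solution.

\begin{definition}
A \emph{block method} repeatedly chooses a finitely supported $x$ and an index $i$, and receives $f(x)$ and block $i$ of $\nabla f(x)$. It produces outputs $x_1,x_2,\ldots\in H$, each after finitely many queries. Its choices are measurable functions of earlier answers and a random seed.

A \emph{solution class} is a Banach space $\cS$, continuously embedded in $H$, that contains the finitely supported vectors. Setting blocks to zero must preserve $\cS$ and must not increase $\|\cdot\|_\cS$.
\end{definition}

Block methods may use adaptive sampling, block-dependent stepsizes, or two loops with any inner stopping rule. With scalar blocks, solution classes include $\ell^t$ for $1\le t\le2$ and the Sobolev spaces with squared norm $\sum_ii^{2\nu}|x^{(i)}|^2$, $\nu>0$.

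\begin{theorem}[RB-IRG covers every solvable class]\label{th:universal}
Fix $\{p_i\}$, $\gamma_0$, $a$ and $b$. For a solution class $\cS$, the following are equivalent.
\begin{itemize}
\item[(i)] The embedding of $\cS$ in $H$ is compact.
\item[(ii)] There is a sequence $\eta_k\to0$, satisfying Assumption~\ref{as:steps}, for which RB-IRG converges a.s.\ to $x^*$ on every problem \eqref{P} with $x^*\in\cS$.
\item[(iii)] Some block method has $\langle x_k-x^*,h\rangle\to0$ in probability, for every $h\in H$ and every least squares problem with $x^*\in\cS$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\epsilon_n=\sup\{\|u-\Pi_nu\|:\|u\|_\cS\le1\}$. This sequence is positive and nonincreasing. The $\Pi_n$ have finite rank and converge to the identity uniformly on compact sets. So (i) is equivalent to $\epsilon_n\to0$.

Assume (i). Choose a nondecreasing $n(k)\to\infty$ with $\max_{i\le n(k)}p_i^{-1}=o(k^\kappa)$, and let
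\[
\eta_k=\max_{0\le j\le k}\sqrt{\epsilon_{n(j)}}\,\Big(\frac{j+1}{k+1}\Big)^b .
\]
This sequence satisfies Assumption~\ref{as:steps}, tends to zero, and is at least $\sqrt{\epsilon_{n(k)}}$. For $x^*\in\cS$, the points $z_N=\Pi_{n(N)}x^*\in X$ tend to $x^*$. They satisfy $f(z_N)=O(\epsilon_{n(N)})=o(\eta_N)$ and $\cL(0,z_N)=o(N^\kappa)=o(\Gamma_N)$. Theorem~\ref{th:criterion} gives (ii). Since RB-IRG is a block method, (ii) implies (iii).

Assume (iii), and suppose that $\epsilon_n>c>0$ for all $n$. We use a diagonal argument of the kind familiar from the solvability complexity index \cite{SCI}. By truncating and normalizing, we find beyond any given block a finitely supported $w$ with $\|w\|=1$ and $\|w\|_\cS\le1/c$.

Let $e$ be a unit vector in the first block. For $\|v\|\le1$, consider the least squares objective
\[
f_v(x)=\|x-e\|^2-\langle x-e,v\rangle^2=\big\|(I-v\otimes v)^{1/2}(x-e)\big\|^2 .
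\]
If $\|v\|<1$, the solution is $e$. If $\|v\|=1$, it is $e-\langle e,v\rangle v$. A query whose point and index involve only the first $n$ blocks has an answer that depends only on $\Pi_nv$.

Put $w_0=e$. Given unit vectors $w_0,\dots,w_m$ with disjoint finite supports, let $v_m=\sum_{l\le m}2^{-(l+1)/2}w_l$. Then $\|v_m\|<1$. By (iii), we can choose $k_m$ and then $n_m$, both increasing with $m$, such that $\Pi_{n_m}v_m=v_m$ and the following event has probability at least $\frac12$: the run on $f_{v_m}$ has $\langle x_{k_m},e\rangle>\frac34$, and it involves only the first $n_m$ blocks up to that output. Choose $w_{m+1}$ as above, beyond block $n_m$.

The series $v=\sum_l2^{-(l+1)/2}w_l$ converges in $\cS$, and $\|v\|=1$. The solution for $f_v$ is $x^*=e-v/\sqrt2\in\cS$, and $\langle x^*,e\rangle=\frac12$. But $\Pi_{n_m}v=v_m$. So, with the same seed, the runs on $f_v$ and $f_{v_m}$ agree up to output $k_m$ on the event above. The run on $f_v$ thus has $\langle x_{k_m},e\rangle>\frac34$ with probability at least $\frac12$, for every $m$. This contradicts (iii).
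\end{proof}

In particular, no block method finds the minimum norm solution for all $x^*\in\ell^2$, or even for all $x^*\in\ell^1$. On the other hand, Corollary~\ref{cor:basic}(b) and Lemma~\ref{lem:path}(c) show that two successive limits always find it: first $k\to\infty$ with $\eta$ fixed, and then $\eta\to0$. Compactness of the solution class is exactly what allows these two limits to be merged into a single loop.

\section{Conclusion}\label{sec:end}
With infinitely many blocks, the sampling law and the regularization sequence can change the limit of RB-IRG. The scheme selects $u$ on all problems of order $q$ with solution $u$ precisely when $T_u(\lambda)=o(\lambda^\theta)$. Beyond this threshold it can converge to another minimizer of the inner problem. No block method avoids a condition on the solution, and RB-IRG handles every solution class that any block method can. We have not treated the boundary cases $a=b$ and $a+b=1$. For an individual problem, Theorem~\ref{th:criterion} characterizes convergence together with the rate $o(\eta_k)$, and we leave open a criterion for convergence alone.

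\end{document}
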